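# Near-Optimal Labelings for Single and Dynamic MRFs on Image and Volume Grids, in Subpolynomial Time per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods such as Fast-PD minimize a wide class of MRFs to within a factor $2d_{\max}/d_{\min}$, and they reuse earlier computations when the potentials change. We show that on square and cubic grids this factor can be replaced by $1+\varepsilon$, with a worst-case bound on the cost of each change. The singleton potentials may be any nonnegative functions. The pairwise potentials need not be metric or symmetric, but they must lie in a range $[0,\Theta]$ and charge at least $\Theta/\kappa$ for distinct labels.

For fixed $\varepsilon$, $\kappa$ and number of labels, our deterministic algorithm processes an arbitrary change of one potential in time $(\log n)^{O(1)}$ on an image with $n$ pixels, and in time $\exp(O(\sqrt{\log n}\,\log\log n))$ on a volume with $n$ voxels. The labeling is stored implicitly, and any label can be read in $O(\log n)$ time. A single MRF is solved in time $n^{1+o(1)}$. Without the lower bound on the pairwise potentials, we obtain an additive error proportional to the boundary of the optimal labeling. That lower bound cannot be dropped from the multiplicative result for volumes unless P = NP.

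## I. Introduction

Many problems in low-level vision ask for a label $x_p$, from a set $\mathcal L$ of $k\ge2$ labels, at every node $p$ of a grid $\mathcal V=\{0,\dots,N-1\}^D$. The labeling should minimize an MRF energy

$$E(\mathbf x)=\sum_{p\in\mathcal V}c_p(x_p)+\sum_{pq\in\mathcal E}\theta_{pq}(x_p,x_q). \tag{1}$$

Here $D=2$ for images, $D=3$ for volumes, and $n=N^D$. The set $\mathcal E$ consists of the nearest-neighbor edges. A common choice is $\theta_{pq}=w_{pq}d$, where $d$ is a distance between labels.

Komodakis, Tziritas and Paragios [1] organize their study of this problem around two questions:

- How much accuracy has to be given up to optimize a single MRF quickly?
- How much computation can be saved when the MRF changes a little at a time?

Their Fast-PD algorithm guarantees the factor $2d_{\max}/d_{\min}$, where $d_{\max}$ and $d_{\min}$ are the largest and smallest distances between distinct labels. Their experiments suggest that much more is true: the computed energies are nearly optimal, and small changes are cheap to process. The analysis in [1] does not provide a worst-case guarantee of either kind.

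We prove that both properties can be guaranteed on grids, by a different algorithm. Let $|\partial\mathbf z|$ be the number of edges $pq\in\mathcal E$ with $z_p\ne z_q$. Put $J=\lceil\log_2N\rceil$ and $H=J+1$. For an accuracy parameter $\eta\in(0,1/4]$, write

$$T_2(\eta)=(kH/\eta)^{O(1/\eta)},\qquad T_3(\eta)=k^{O(1/\eta^2)}\,(H/\eta)^{O(\sqrt H/\eta^2)}. \tag{2}$$

An *update* replaces one function $c_p$ or one function $\theta_{pq}$. Additions and comparisons of costs take unit time.

**Theorem 1.** *Let $D\in\{2,3\}$. Suppose that the pairwise potentials always take values in $[0,\Theta]$. The singleton potentials are arbitrary real functions. There is a deterministic algorithm with initialization time $n\,T_D(\eta)$ and worst-case update time $T_D(\eta)$ that maintains a number $\Lambda$ and an implicit labeling $\mathbf x$ with*

$$E(\mathbf x)\ \le\ \Lambda\ \le\ \min_{\mathbf z}\big\{E(\mathbf z)+\eta\,\Theta\,|\partial\mathbf z|\big\}. \tag{3}$$

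*Any label $x_p$ can be read in $O(\log n)$ time. All of $\mathbf x$ can be listed, as a collection of constant boxes, in $O((1+|\partial\mathbf x|)\log n)$ time.*

**Corollary 2.** *Suppose in addition that $c_p\ge0$, and that $\theta_{pq}(a,b)\ge\Theta/\kappa$ whenever $a\ne b$. For $0<\varepsilon\le1/4$, a $(1+\varepsilon)$-approximate labeling can be computed in time $n\,T_D(\varepsilon/\kappa)$ and maintained in worst-case time $T_D(\varepsilon/\kappa)$ per update.*

*Proof.* The assumptions give $\Theta|\partial\mathbf z|\le\kappa E(\mathbf z)$. Take $\eta=\varepsilon/\kappa$ in (3). □

These results make the following contributions.

**Accuracy of solutions.** For $\theta_{pq}=w_{pq}d$ with positive weights, one can take $\kappa=(w_{\max}d_{\max})/(w_{\min}d_{\min})$. The ratio $d_{\max}/d_{\min}$ thus affects the running time and no longer limits the accuracy. With weights of bounded ratio, this covers the Potts model, as well as truncated linear and truncated quadratic distances with a bounded truncation level.

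**Efficiency for single MRFs.** For fixed $\varepsilon$ and $\kappa$, the running time is $k^{O(1)}n^{1+o(1)}$. To our knowledge, no polynomial-time approximation scheme was known on three-dimensional grids, even for the Potts model with three labels, unit weights and general singleton potentials.

**Efficiency for dynamic MRFs.** For fixed $\varepsilon$ and $\kappa$, the update time is $k^{O(1)}n^{o(1)}$, and on images it is polylogarithmic in $n$. It does not depend on the magnitude of the change or on the number of labels that change. Updates may be chosen after seeing the algorithm's output.

An implicit labeling is necessary for such a bound. In a Potts model where just one node has a preferred label, the optimum is zero, and changing that preference forces every approximation algorithm to relabel the entire grid.

Section II reviews related work. Section III introduces small dictionaries of labelings, and Section IV builds the algorithm from them. Sections V and VI analyze single and dynamic MRFs, and Section VII concludes. The dictionaries are constructed in Appendices A and B, and two limitations are proved in Appendix C.

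## II. Related work

On general graphs, the factor $2d_{\max}/d_{\min}$ is due to Boykov, Veksler and Zabih [2] for metrics. It was extended to non-metric distances through the primal-dual schema [3], [1]. Linear programming gives the factor 2 for the Potts model, $O(\log k)$ for general metrics [4], and $2+\sqrt2$ for truncated linear distances [5]. For unrestricted pairwise potentials, even planar instances with three labels are inapproximable [6].

Approximation schemes on grids and planar graphs are known for other measures of error. Cutting the graph into small blocks gives an additive error proportional to the total number of edges [7], or a multiplicative guarantee for maximizing a nonnegative score [8]. Neither gives a multiplicative guarantee for (1). A labeling made of a few large regions may have energy of order $N^{D-1}$, whereas the error from the blocks is of order $\varepsilon N^D$. The closest multiplicative result is the scheme for planar multiway cut [9]. It allows arbitrary edge weights, but it is static and does not treat general singleton potentials or volumes.

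Dynamic graph cuts [10] and Fast-PD [1] reuse flows from the preceding instance, without a sublinear worst-case bound. Sampling-based dynamic inference has such guarantees under a weak-dependence condition [11]. Dynamic planar $s$–$t$ cuts can be approximated within $1+\varepsilon$ in subpolynomial amortized time for undirected graphs [12], and in sublinear time for directed graphs [13]. These cut problems have two labels and two terminals.

Our starting point is the method of shifted dissections and portals of Arora [14]; see also Mitchell [15]. In two dimensions our construction adapts that method. In three dimensions, the boundary of a labeling is a surface, and it meets a separating plane in curves. Recording these curves on a grid of portals requires polynomially many states in $n$, or more. This is too many for a subpolynomial update time.

We overcome this by smoothing the curves before encoding them. The smoothing uses the $L^1$–total variation functional of Chan and Esedoglu [16], whose minimizers are known to have bounded curvature [17]. We sum its errors over scales with a standard telescoping argument for the $K$-functional [18]. The quadratic relation between deviation from a chord and excess length also underlies the work of Jones [19]. We prove the elementary versions of these facts that we need.

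## III. Dictionaries for separators

Exact dynamic programming must consider every labeling of a separator. We will consider only a short list of labelings, fixed before the potentials are known. Assume from now on that $1/\eta$ is an integer.

A *slice* is a grid $\{0,\dots,N-1\}^{D-1}$. For every level $j\in\{0,\dots,J\}$ and every box $F$ in a slice with sides at most $2^j$, we define a set $\mathcal D_j(F)$ of labelings of $F$. We call it the *dictionary* of $F$, and its members *words*.

Let $\operatorname{dist}$ denote Hamming distance. For a labeling $\mathbf u$ of a slice, define

$$e_j(\mathbf u)=\max_{\mathcal P}\ \sum_{F\in\mathcal P}\operatorname{dist}\big(\mathbf u|_F,\mathcal D_j(F)\big). \tag{4}$$

Here $\mathcal P$ ranges over the partitions of the slice induced by translates of the mesh of side $2^j$. The triangle inequality gives

$$e_j(\mathbf u)\le e_j(\mathbf u')+\operatorname{dist}(\mathbf u,\mathbf u'). \tag{5}$$

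**Lemma 1 (Dictionary lemma).** *For $D\in\{2,3\}$, there are dictionaries with at most $T_D(\eta)$ words each such that every labeling $\mathbf u$ of a slice satisfies*

$$\sum_{j=0}^J2^{-j}e_j(\mathbf u)\le350\,\eta\,|\partial\mathbf u|. \tag{6}$$

*The words are represented by codes, which can be enumerated in time $T_D(\eta)$. Given a code and a node, the label at that node can be computed in time polynomial in $k$, $H$ and $1/\eta$.*

The proof is in Appendix A for $D=2$ and in Appendix B for $D=3$. Note that (6) bounds the error of all $H$ levels together, with no factor $H$ on the right.

## IV. The optimization algorithm

### A. Cells and walls

Fix an integer shift $s$. The *cells of level $j$* are the nonempty sets

$$\mathcal V\cap\big((s,\dots,s)+2^jm+(0,2^j]^D\big),\qquad m\in\mathbb Z^D.$$

Cells of level 0 are single nodes. At most $2^D$ cells have level $J$, and we make them the children of a root $\mathcal V$. This gives a tree of depth $H$ with $O(n)$ cells, each having at most $2^D$ children.

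Suppose two sibling cells of level $j$ are adjacent in coordinate direction $i$. The layer of the lower cell that touches the upper cell is called a *wall* of level $j$ and direction $i$. Each wall $F$ receives a variable $\sigma_F\in\mathcal D_j(F)$.

Orient each edge $pq$ in the direction of increasing coordinate. At the highest level where $p$ and $q$ are in different cells, those cells are siblings. Assign $pq$ to the wall $F$ between them, so that $p\in F$, and put $\sigma_{pq}=\sigma_F(p)$. We regard $\sigma_{pq}$ as a prediction of $x_p$.

All edges that cross one side of a cell are assigned to the same wall, because they all join that cell to the same neighboring cell.

### B. A decomposable upper bound

Define

$$\widehat E_s(\mathbf x,\sigma)=\sum_pc_p(x_p)+\sum_{pq\in\mathcal E}\Big(\theta_{pq}(\sigma_{pq},x_q)+\Theta\,[x_p\ne\sigma_{pq}]\Big). \tag{7}$$

A node may disagree with a prediction, at a price. This is why no assumption on the singleton potentials is needed.

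**Lemma 2.** *For all $\mathbf x$ and $\sigma$,*

$$E(\mathbf x)\le\widehat E_s(\mathbf x,\sigma)\le E(\mathbf x)+2\Theta\sum_F\operatorname{dist}(\mathbf x|_F,\sigma_F).$$

*Proof.* If $x_p=\sigma_{pq}$, the term of $pq$ in (7) equals $\theta_{pq}(x_p,x_q)$. Otherwise it lies in $[\Theta,2\Theta]$, while $\theta_{pq}(x_p,x_q)$ lies in $[0,\Theta]$. □

For fixed $\sigma$, every term of (7) involves the label of just one node. Hence $\widehat E_s=\sum_p\psi_p$, where

$$\psi_p(x_p;\sigma)=c_p(x_p)+\sum_{q:\,pq\in\mathcal E}\Theta\,[x_p\ne\sigma_{pq}]+\sum_{q:\,qp\in\mathcal E}\theta_{qp}(\sigma_{qp},x_p).$$

### C. Exact minimization of the upper bound

A *state* of a cell specifies the words on the at most $2D$ walls associated with its sides. For each cell $C$ and each state, we store the minimum of $\sum_{p\in C}\psi_p$. The minimum is over the labels in $C$ and the words on the walls between its descendants.

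For a single node, we try all $k$ labels. For any other cell, we try all choices of words on the at most $D2^{D-1}$ walls between its children. Such a choice, together with the state of the cell, determines the states of all the children. The children share no other variables, so their table entries can be added. We store the best sum, with pointers to the entries that attain it.

If each dictionary has at most $M$ codes, this takes $M^{O(1)}$ additions and comparisons. Thus one table can be computed in time $T_D(\eta)$. The root has a single state, whose value is

$$\Lambda_s=\min_{\mathbf x,\sigma}\widehat E_s(\mathbf x,\sigma).$$

Finally, let $P$ be the smallest odd integer with $P\ge H/\eta$. The algorithm uses the shifts

$$s_t=\lfloor t2^J/P\rfloor,\qquad t=0,\dots,P-1. \tag{8}$$

```
INITIALIZE:
    for each shift s_t, compute all tables from the leaves upward
    select a shift with the smallest root value Λ

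UPDATE one potential:
    let p be the node whose function ψ_p contains that potential
    for each shift s_t, recompute the tables from p up to the root
    select a shift with the smallest root value Λ

LABEL(p):
    follow the stored pointers from the selected root down to p
```

Fig. 1: Pseudocode for single and dynamic MRFs.

## V. Accuracy for single MRFs

### A. One of the shifts is always good

**Lemma 3.** *For every labeling $\mathbf z$ of $\mathcal V$, one of the shifts (8) satisfies*

$$\sum_{\text{walls }F}\operatorname{dist}\big(\mathbf z|_F,\mathcal D_{j(F)}(F)\big)\le3000\,\eta\,|\partial\mathbf z|,$$

*where $j(F)$ is the level of $F$.*

*Proof.* Fix a direction $i$. Let $\mathbf z^y$ be the restriction of $\mathbf z$ to the slice $p_i=y$, and let $b_i$ be the number of disagreeing edges in direction $i$. Let $S_j$ be the total error of the walls of level $j$ and direction $i$, summed over all $P$ shifts.

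For shift $s_t$, these walls lie in slices with coordinates

$$s_t+2^jv=\Big\lfloor\frac{(t2^{J-j}+Pv)\,2^j}{P}\Big\rfloor,\qquad v\in\mathbb Z.$$

Since $P$ is odd, every integer $m$ has exactly one representation $m=t2^{J-j}+Pv$ with $0\le t<P$. Writing $y_m=\lfloor m2^j/P\rfloor$, we obtain

$$S_j\le\sum_{m:\ 0\le y_m<N}e_j(\mathbf z^{y_m}).$$

We claim that

$$S_j\le\frac{4P}{2^j}\sum_{y=0}^{N-1}e_j(\mathbf z^y)+2b_i. \tag{9}$$

If $2^j\le P$, each $y$ occurs among the $y_m$ at most $\lceil P/2^j\rceil\le2P/2^j$ times, and (9) follows.

Otherwise put $w=\lfloor2^j/P\rfloor$. Then $2^j/(2P)\le w\le N$, and successive $y_m$ differ by at least $w$. For each $y_m$ in the sum, choose an interval $I_m\subseteq\{0,\dots,N-1\}$ of $w$ coordinates that contains it. Each coordinate belongs to at most two of these intervals.

Let $\beta_m$ count the disagreeing edges in direction $i$ between slices of $I_m$. Then $\sum_m\beta_m\le2b_i$, and $\operatorname{dist}(\mathbf z^{y_m},\mathbf z^y)\le\beta_m$ for $y\in I_m$. By (5),

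$$e_j(\mathbf z^{y_m})\le\frac1w\sum_{y\in I_m}e_j(\mathbf z^y)+\beta_m.$$

Summing over $m$ proves (9).

Now sum (9) over $j$, divide by $P$, and apply Lemma 1 to each slice. The average error of a shift in direction $i$ is at most

$$1400\,\eta\sum_y|\partial\mathbf z^y|+2\eta\,b_i.$$

Each edge lies inside a slice for exactly $D-1\le2$ directions. The average total error is therefore at most $2802\,\eta|\partial\mathbf z|$. □

Let $\Lambda=\min_t\Lambda_{s_t}$, and let $\mathbf x$ be the labeling given by the stored pointers. The first inequality of Lemma 2 gives $E(\mathbf x)\le\Lambda$.

For any $\mathbf z$, take the shift from Lemma 3 and put a word nearest to $\mathbf z$ on every wall. The second inequality of Lemma 2 gives

$$\Lambda\le E(\mathbf z)+6000\,\eta\Theta|\partial\mathbf z|.$$

Running the algorithm with $\eta/6000$ in place of $\eta$ proves (3). Initialization computes $O(Pn)$ tables, in total time $n\,T_D(\eta)$.

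### B. Per-instance bounds

Fast-PD supplies a lower bound on the optimal energy together with its solution. We can do the same, even if some edges have weight zero.

**Corollary 3.** *Under the assumptions and within the time bounds of Theorem 1, one can maintain a number $\Lambda^-$ and an implicit labeling $\mathbf x$ such that*

$$\Lambda^-\le\min_{\mathbf z}E(\mathbf z)\le E(\mathbf x)\le\Lambda^-+\eta\Theta|\partial\mathbf x|.$$

*Proof.* Let $E^-(\mathbf z)=E(\mathbf z)-\eta\Theta|\partial\mathbf z|$. Up to an additive constant, its pairwise potentials lie in $[0,2\Theta]$. Apply Theorem 1 to $E^-$ with parameter $\eta/2$. This gives $E^-(\mathbf x)\le\Lambda^-\le\min_{\mathbf z}E(\mathbf z)$, from which the claim follows. □

### C. Larger neighborhoods and higher-order potentials

Fix an integer $R\ge1$, and let $W_p=\mathcal V\cap(p+[-R,R]^D)$. Consider energies of the form

$$E(\mathbf x)=\sum_pc_p(x_p)+\sum_p\phi_p(\mathbf x|_{W_p}),\qquad 0\le\phi_p\le\Theta. \tag{10}$$

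These include 8-connected images, 26-connected volumes, and priors on patches of fixed size.

**Corollary 4.** *For fixed $R$ and $D\in\{2,3\}$, guarantee (3) and the initialization, update and label-query bounds of Theorem 1 hold for (10). The constants depend on $R$. In particular, if $E(\mathbf z)\ge(\Theta/\kappa)|\partial\mathbf z|$ for all $\mathbf z$, then $\eta=\varepsilon/\kappa$ gives the factor $1+\varepsilon$.*

*Proof.* Define a pairwise energy $E'$ whose label $X_p$ is an array of original labels, indexed by the offsets in $[-R,R]^D$. The array describes a labeling of $W_p$, and entries outside $\mathcal V$ are ignored. Its singleton cost is the value of $c_p+\phi_p$ on that labeling. An edge $pq$ costs $(2R+1)^D\Theta$ if $X_p$ and $X_q$ conflict on $W_p\cap W_q$, and zero otherwise.

Given $X$, let $x_p$ be the central entry of $X_p$. Suppose $X_p$ differs from $\mathbf x$ at a node $q\in W_p$. The window of every node on a shortest grid path from $p$ to $q$ contains $q$. So this path, which lies in $W_p$, contains a conflicting edge. An edge lies in at most $(2R+1)^D$ windows, and each incorrect window understates the energy by at most $\Theta$. Therefore $E(\mathbf x)\le E'(X)$.

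Conversely, given $\mathbf z$, let $Z_p$ record $\mathbf z|_{W_p}$, with the ignored entries set to $z_p$. Then $E'(Z)=E(\mathbf z)$. Adjacent arrays $Z_p$ and $Z_q$ can differ only if $W_p\cup W_q$ contains a disagreeing edge of $\mathbf z$. Thus $|\partial Z|=O_R(|\partial\mathbf z|)$. Apply Theorem 1 to $E'$, with $\eta$ divided by a constant depending on $R$. □

### D. Limits of the trade-off

**Proposition 5.**

*(a) Unless P = NP, the three-label Potts model on cubic grids has no polynomial-time approximation scheme if $\kappa$ may be polynomial in $n$.*

*(b) Assume the Exponential Time Hypothesis, and let $\gamma>0$. There is no $(1+\varepsilon)$-approximation algorithm on square grids with running time $(nk)^{O((1/\varepsilon)^{1-\gamma})}$. This holds even with unit weights and a metric whose nonzero values are 1 and 2.*

The proof is in Appendix C. Part (b) shows that, for images and fixed $\kappa\ge2$, the exponent $O(1/\varepsilon)$ of $k$ in Corollary 2 is nearly optimal.

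## VI. Dynamic MRFs

We now complete the proof of Theorem 1. The shifts, walls and dictionaries do not depend on the potentials. Each potential occurs in exactly one function $\psi_p$. An update therefore affects only the tables of the cells containing that node.

There are $O(H)$ such cells for each of the $P$ shifts. Recomputing their tables from the bottom up takes time $O(PH)\,T_D(\eta)$, which again has the form (2). The resulting tables are the same as those of a fresh initialization. Since Lemma 3 holds for every labeling, (3) holds after every update, however the updates are chosen.

A label query follows $O(H)$ pointers. To list the whole labeling, we store one more item with each table entry: whether the labeling it represents is constant on its cell, and if so, its label. This is computed from the selected entries of the children.

Starting at the root, we descend only into nonconstant cells. Each such cell contains a disagreeing edge, so there are at most $|\partial\mathbf x|$ of them per level. The traversal takes $O((1+|\partial\mathbf x|)H)$ time. □

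Consequently, for fixed $k$ and $\eta$, a video frame in which $t$ potentials change can be processed in time $t\,n^{o(1)}$.

## VII. Conclusions

On square and cubic grids with pairwise costs of bounded ratio, any fixed accuracy can be reached in time almost linear in the number of nodes and polynomial in the number of labels. For a fixed number of labels, it can then be maintained in subpolynomial worst-case time per update. No submodularity or triangle inequality is needed.

The results are asymptotic. The tables are far too large to compete with Fast-PD in practice, and we report no experiments. We also leave dimensions $D\ge4$ open, since our dictionaries rely on the boundaries within a slice being points or curves.

## Appendix A: Proof of Lemma 1 for images

Here a slice is a line. Put $L=2^j$. In an interval $F$ of at most $L$ nodes, call a gap a *portal* if the number of nodes of $F$ to its left is a multiple of $\lceil\eta L/H\rceil$. There are at most $H/\eta+1$ portals.

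Let $\mathcal D_j(F)$ consist of the labelings with at most $1/\eta+1$ label changes, all at portals. There are $(kH/\eta)^{O(1/\eta)}$ of them, and they are easy to enumerate and evaluate.

Let $b=|\partial\mathbf u|$. If $b=0$, there is no error. Otherwise $\mathbf u$ has at most $2b$ maximal constant runs. Call a run *short at level $j$* if its length is less than $\eta L$.

At most $1/\eta+2$ runs that are not short meet $F$. Extend them over the short runs in $F$, or use a constant labeling if there are none. The result has at most $1/\eta+1$ changes, and no more changes than $\mathbf u|_F$. Now move each change left to a portal. Each move alters fewer than $\eta L/H$ nodes. Hence

$$e_j(\mathbf u)\le\sum_{\text{runs }I\text{ short at level }j}|I|+\frac{b\,\eta2^j}{H}.$$

A run of length $a$ contributes at most $\sum_{j:\,2^j>a/\eta}a2^{-j}\le2\eta$ to the left side of (6). That side is therefore at most $4\eta b+\eta b=5\eta b$. □

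## Appendix B: Proof of Lemma 1 for volumes

Here a slice is a square grid. Identify its nodes with unit squares, called pixels, and a box $F$ with the union of its pixels. At level $j$, put

$$L=2^j,\qquad\lambda=\eta L,\qquad\ell=\lambda/\sqrt H,\qquad\delta=\lambda/H=\ell^2/\lambda.$$

Thus $\delta\le\ell\le\lambda\le L/4$. Let $Q_F$ be the open square of side $3L$ with the same center as $F$.

A *polygonal set* is a finite union of triangles, considered up to sets of area zero. We write $|U|$ for its area and $\operatorname{Per}(U)$ for its Euclidean perimeter. Its boundary decomposes into closed polygonal curves. Conversely, finitely many closed polygonal curves define a polygonal set by the even–odd rule. This set lies in their convex hull, and its perimeter is at most their total length.

### The dictionary

A code for $F$ consists of:

- a default label;
- a list of $O(1/\eta^2)$ labels;
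- one bit and a list of segments for each listed label, with $O(\sqrt H/\eta^2)$ segments in total and all endpoints in $Q_F\cap\delta\mathbb Z^2$.

The segments of a listed label, taken modulo 2, specify the boundary of a set inside $F$. The bit chooses between that set and its complement in $F$. A pixel receives the first listed label whose set covers more than half of it. If there is no such label, it receives the default. Codes whose segments do not form valid boundaries represent the constant default labeling.

There are $O(H^2/\eta^2)$ possible endpoints, so the number of codes is at most $T_3(\eta)$. A code is evaluated in polynomial time by constructing the arrangement of its segments. The remaining steps prove (6) and are not part of the algorithm.

### Extension to the plane

Let $b=|\partial\mathbf u|$. Constant labelings are words, so assume $b\ge1$. We extend $\mathbf u$ to the plane by a constant label $a_0$, creating at most $4b$ new disagreeing edges.

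If $b\ge N$, any label will do. If $b<N$, there is a constant row and a constant column. All constant rows and columns then have the same label, which we take as $a_0$. Only nonconstant rows and columns create new disagreements, at most two each, and there are at most $b$ of them.

For $a\ne a_0$, let $Z_a$ be the union of the pixels labeled $a$. These sets are disjoint, and

$$\sum_a\operatorname{Per}(Z_a)\le10b.$$

All sums over labels in this appendix exclude $a_0$.

### Smoothing

Define

$$G_a(U)=|U\triangle Z_a|+\lambda\operatorname{Per}(U),\qquad K(\lambda)=\sum_a\inf_UG_a(U),$$

where $U$ ranges over polygonal sets. Taking $U=Z_a$ shows that $K(\lambda)\le10b\lambda$.

Set $\tau=\min\{\delta^2/(2k),\ \lambda/(2H)\}$. Choose polygonal sets $U_a$ with $\sum_aG_a(U_a)\le K(\lambda)+\tau$.

We may take these sets to be disjoint. Indeed, replacing $U_a,U_{a'}$ by $U_a\setminus U_{a'},\,U_{a'}\setminus U_a$ does not increase the sum of their perimeters. A point of their intersection contributes at least 1 to the two area terms before this replacement and at most 1 afterwards, since $Z_a$ and $Z_{a'}$ are disjoint. We make the replacement once for each pair.

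Each $U_a$ is within $\tau$ of its own infimum, so

$$G_a(U_a)\le G_a(U)+\tau\quad\text{for every polygonal set }U. \tag{11}$$

Write $A_j=\sum_a|U_a\triangle Z_a|$ and $B_j=\sum_a\operatorname{Per}(U_a)$ for the sets chosen at level $j$.

**Lemma B.1.** *We have $B_j\le11b$ and $\sum_j2^{-j}A_j\le21\eta b$.*

*Proof.* The first claim follows from $\lambda B_j\le10b\lambda+\tau$. For the second, combine

$$A_j+\lambda B_j\le K(\lambda)+\tau\qquad\text{and}\qquad K(2\lambda)\le A_j+2\lambda B_j.$$

They give

$$\frac{A_j}{\lambda}\le2\left(\frac{K(\lambda)}{\lambda}-\frac{K(2\lambda)}{2\lambda}\right)+\frac1H.$$

Since $\lambda$ doubles from one level to the next, the sum over $j$ telescopes and is at most $20b+1\le21b$. Multiply by $\eta$. □

**Lemma B.2.** *For every $F$, the total length of the boundaries $\partial U_a$ inside $Q_F$ is $O(L/\eta)$.*

*Proof.* Apply (11) with $U=U_a\setminus Q_F$. Let $t_a$ be the length of the part of $\partial Q_F$ that borders $U_a$ on the outside of the square. Then

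$$\lambda\operatorname{length}(\partial U_a\cap Q_F)\le|U_a\cap Q_F|+\lambda t_a+\tau.$$

By disjointness, the areas sum to at most $9L^2$ and the lengths $t_a$ sum to at most $12L$. The total boundary length is at most $9L^2/\lambda+12L+k\tau/\lambda=O(L/\eta)$. □

**Lemma B.3.** *Decompose $\partial U_a$ into closed curves.*

*(i) Every subarc of length at most $\ell$ stays within distance $2\delta$ of its chord.*

*(ii) Every closed curve of length less than $\lambda$ has length at most $\delta$.*

*Proof.* (i) Let the subarc have length $s$ and chord length $c$. Let $h$ be its greatest distance from the chord. The subarc lies in the ellipse with major axis $s$ and foci at its endpoints. Therefore

$$h^2\le\frac{s^2-c^2}{4}\le\frac{s(s-c)}2.$$

Replacing the subarc by its chord decreases the perimeter by at least $s-c$. It changes the set only inside the convex hull of the subarc, which has area at most $2sh$. By (11),

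$$\lambda(s-c)\le2sh+\tau.$$

Combining the two inequalities gives

$$h^2\le\frac{s^2}{\lambda}h+\frac{s\tau}{2\lambda}\le\delta h+2\delta^2,$$

and hence $h\le2\delta$.

(ii) A closed curve of length $s$ fits in a square of side $s/2$. Deleting it and applying (11) gives $\lambda s\le s^2/4+\tau$. If $s<\lambda$, this implies $s\le2\tau/\lambda\le\delta$. □

### Replacing curves by segments

Delete all boundary curves shorter than $\lambda$. Cut each remaining curve into arcs with lengths in $[\ell/2,\ell]$. Replace each arc by its chord, and move each endpoint to a nearest point of $\delta\mathbb Z^2$. Let $Y_a$ be the set defined by the resulting closed curves for label $a$.

By Lemma B.3(ii), deleting a curve of length $s$ changes area at most $\delta s$. By Lemma B.3(i), replacing an arc of length $s$ by its chord changes area at most $4\delta s$. Moving the endpoints of that chord changes area at most $2\delta(s+2\delta)\le10\delta s$. Therefore

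$$\sum_a|Y_a\triangle Z_a|\le A_j+14\delta B_j\le A_j+154\,\delta b. \tag{12}$$

Fix a box $F$. If one of the new segments meets $F$, its original arc lies within distance $2\ell$ of $F$, and hence in $Q_F$. Each arc has length at least $\ell/2$. By Lemma B.2, the number of segments meeting $F$ is

$$O\big(L/(\eta\ell)\big)=O(\sqrt H/\eta^2).$$

Such an arc belongs to a curve of length at least $\lambda$. Since $2\ell+\lambda<L$, a portion of that curve of length $\lambda$ lies in $Q_F$. Again by Lemma B.2, the segments meeting $F$ belong to

$$O\big(L/(\eta\lambda)\big)=O(1/\eta^2)$$

different labels.

We can thus form a code that lists these labels and describes $Y_a\cap F$ for each of them. For an unlisted label, $Y_a$ either covers $F$ or is disjoint from it. If some unlisted label covers $F$, choose one such label as the default. Otherwise choose $a_0$.

### Counting errors

Call a pixel $p$ *good* if $\sum_a|p\cap(Y_a\triangle Z_a)|<1/2$. We check that the code labels every good pixel of $F$ correctly.

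If $u_p=a\ne a_0$, then $Y_a$ is the only set covering more than half of $p$. So either $a$ is listed and is selected at $p$, or $a$ is the default and no listed label is selected. If $u_p=a_0$, no set covers more than half of $p$. Then the default is $a_0$, and $p$ receives it.

By (12), at most $2A_j+308\,\delta b$ pixels are not good. This bound does not depend on the partition in (4), so it bounds $e_j(\mathbf u)$. Since $\delta/2^j=\eta/H$, Lemma B.1 gives

$$\sum_{j=0}^J2^{-j}e_j(\mathbf u)\le42\,\eta b+308\,\eta b=350\,\eta b.$$

This proves (6). □

## Appendix C: Proof of Proposition 5

**(a)** Minimum three-terminal cut with unit weights has no polynomial-time approximation scheme unless P = NP [20]. Take a connected instance with vertices $0,\dots,N-1$ and $m$ edges. Its optimum lies between 1 and $m$. Fix $0<\varepsilon\le1$.

In the cubic grid of side $N$, represent vertex $u$ by the connected set

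$$B_u=\{(u,y,0):0\le y<N\}\cup\{(y,u,1):0\le y<N\}.$$

These sets are disjoint. Give weight $10m$ to the edges inside each $B_u$. For every original edge $uv$ with $u<v$, give weight 1 to the grid edge from $(u,v,0)$ to $(u,v,1)$. Give every other grid edge weight $\varepsilon/(3n)$. For each terminal $u$, choose one node of $B_u$ and charge $10m$ there for any label other than that terminal's own. All other singleton costs are zero.

The minimum energy exceeds the minimum cut by at most $\varepsilon$. A $(1+\varepsilon)$-approximate labeling has energy below $10m$, so it is constant on every $B_u$ and respects the terminals. It therefore gives a $(1+\varepsilon)^2$-approximate cut. For fixed $\varepsilon$, the ratio of the weights is polynomial in $n$.

**(b)** An instance of Matrix Tiling gives a nonempty set of pairs at each position of an $N\times N$ array. At each position one selects a listed pair or a blank. Horizontally adjacent selected pairs must agree in their first coordinate, and vertically adjacent ones in their second. The goal is to maximize the number of nonblank positions. Marx [21] proved that, under the Exponential Time Hypothesis, this problem has no approximation scheme with running time $|I|^{O((1/\varepsilon)^{1-\gamma})}$, where $|I|$ is the input size. Its optimum $t^*$ is at least $N^2/2$, as a checkerboard selection shows.

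Let a label consist of a pair or a blank, together with a class in $\{0,1\}^2$. At node $p$, allow only the class $p\bmod2$, with a listed pair or a blank. An allowed pair costs 0, the allowed blank costs 1, and all other labels cost $10N^2$.

The classes of two labels tell us whether they could be horizontal or vertical neighbors. Give them distance 2 if their pairs violate the corresponding condition. Give all other distinct labels distance 1. This defines a metric, and we use unit edge weights.

Adjacent allowed labels always differ. The energy of an allowed labeling is therefore $|\mathcal E|$, plus the number of blanks, plus the number of violated conditions. Each violation can be removed by inserting one blank, so the minimum energy is

$$|\mathcal E|+N^2-t^*\le3N^2.$$

For $\varepsilon\le1$, a $(1+\varepsilon)$-approximation uses only allowed labels. After its violations are removed, it gives a tiling of value at least $t^*-3\varepsilon N^2\ge(1-6\varepsilon)t^*$. The claim follows from the result of Marx. □
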